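# Sharp field-of-values estimates for computing the matrix logarithm by Padé approximants of high degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A priori bounds for the $k$-point Gauss–Legendre approximation of the matrix logarithm multiply the largest scalar error on the field of values by Crouzeix's constant, whose optimal universal value is 2. We study the factor that this particular error function requires. The worst case is taken over all matrices, of any size, whose field of values lies in a given compact convex set $\Omega$ avoiding $(-\infty,0]$. The number of square roots is fixed and $k$ grows. We prove that the factor tends to 1 if and only if the contact set, where scalar convergence on $\Omega$ is slowest, has zero length. This always happens when $\Omega$ is itself the field of values of a matrix. For finitely many contact points of order at most $p\ge2$ the factor is $1+O(k^{-1/(p-1)})$, and the exponent cannot be improved in general. For a single contact point inside an explicit circle, the factor equals 1 for all large $k$. In particular, for fixed $0<r<1$ and large $k$, the Kenney–Laub bound extends from matrices of norm at most $r$ to matrices of numerical radius at most $r$ if $r>2/3$, and does not if $r<2/3$.

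**Keywords:** Matrix logarithm; Padé approximant; field of values; Crouzeix constant; error bound.

**AMS classification:** 65F60; 47A12; 47A25; 41A21.

## 1. Introduction

A matrix $A$ without eigenvalues in $(-\infty,0]$ has a principal logarithm $\log(A)$. The standard way to compute it is to take $s$ square roots and then evaluate the diagonal Padé approximant $r_k$ of the logarithm at 1, see [2, 11]. This approximant is the $k$-point Gauss–Legendre rule for an integral representation of the logarithm [6]. In exact arithmetic the error is $E_{s,k}(A)$, where
$$E_{s,k}(z)=\log z-2^s r_k(z^{1/2^s}).$$

Kenney and Laub [11] proved that
$$\|E_{0,k}(I+B)\|\le |E_{0,k}(1-r)|\qquad\text{if }\|B\|\le r<1. \tag{1.1}$$
Here and below $\|\cdot\|$ is the 2-norm. Aceto and Durastante [1] replaced the restriction on the norm by one on the field of values $\mathcal W(A)=\{\langle Av,v\rangle:\|v\|=1\}$. Their scalar estimate, multiplied by $2^s$, reads
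$$|E_{s,k}(z)|\sim 2^{s+1}\pi|\varphi(z)|^{2k+1},\qquad \varphi(z)=\frac{z^\nu-1}{z^\nu+1},\quad \nu=2^{-s-1}.$$
To pass to matrices they maximize it over $\mathcal W(A)$ and multiply by the constant $1+\sqrt2$ of Crouzeix and Palencia [5].

That constant has since been lowered to the optimal value 2 by Jin [10] and by Lorist and Schwenninger [12]. Smaller constants are known for special sets. For example, Putinar and Tsikalas [13] obtain constants between $\sqrt2$ and 2 for sectors. On a disc, Drury's sharp bound [7] also uses the value of the function at the centre, but it gives 2 when this value is zero, as $E_{s,k}(1)$ is. These results concern whole classes of functions, and they leave open two questions about the estimate of [1]:

1. Which factor is needed for the function $E_{s,k}$, if only the field of values of $A$ is known?
2. Can the factor ever be dropped altogether, as in (1.1), for a set with nonempty interior?

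We address both questions for fixed $s$ and large $k$, uniformly in the size of the matrix. The answers, given in Theorem 5.1, depend on the points of the prescribed convex set at which $|\varphi|$ is largest. The factor tends to 1 exactly when these points form a set of zero length. When they are finite in number, we bound the rate in terms of their order of contact and show that the bound is attained. When there is only one, and its modulus is less than
$$\theta_s=\left(\frac{2^{s+1}-1}{2^{s+1}+1}\right)^{2^s}\qquad\left(\theta_0=\tfrac13,\quad \theta_1=\tfrac9{25},\quad \theta_s\to e^{-1}\right),$$
the factor is eventually equal to 1.

Section 2 collects the scalar facts that we need. Sections 3 and 4 give upper and lower estimates for the powers of an arbitrary univalent function of a matrix. Section 5 applies them to the logarithm, and Section 6 concludes.

## 2. The scalar error and its level curves

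We need the estimate of [1] with a uniform remainder. Put $x=z^{1/2^s}$, $t=\varphi(z)$ and $w=(t+t^{-1})/2=(x+1)/(x-1)$. In terms of Legendre functions, the classical remainder of the Gauss rule is
$$\log x-r_k(x)=\frac{2Q_k(w)}{P_k(w)}=\sum_{j\ge k}\frac{2}{(j+1)P_j(w)P_{j+1}(w)}.$$
The Laplace–Heine formula [14, §8.21] gives $t^jP_j(w)=(\pi j)^{-1/2}(1-t^2)^{-1/2}(1+O(1/j))$, locally uniformly for $|t|<1$. Summing the series, we obtain
$$E_{s,k}=2^{s+1}\pi\,\varphi^{2k+1}g_k,\qquad g_k=1+O(1/k). \tag{2.1}$$
Here $g_k$ is holomorphic on $\mathbb C\setminus(-\infty,0]$ and the estimate is locally uniform there.

Throughout, $\Omega$ is a compact convex set with more than one point. We write $\mathcal A(\Omega)$ for the set of complex square matrices, of all sizes, with $\mathcal W(A)\subseteq\Omega$. For $g$ holomorphic near $\Omega$, let
$$\|g\|_\Omega=\max_\Omega|g|,\qquad [g]_\Omega=\sup_{A\in\mathcal A(\Omega)}\|g(A)\|.$$
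We use the theorem of [5], often without comment, in the form
$$\|g\|_\Omega\le[g]_\Omega\le(1+\sqrt2)\|g\|_\Omega. \tag{2.2}$$

Let $f$ be holomorphic and injective near $\Omega$, with $\|f\|_\Omega=1$. The letters $c,C$ denote positive constants that may change from line to line. They depend on $\Omega$ and $f$, but not on the matrix, its size, or the exponent $n$. The symbols $O$ and $o$ are uniform over $\mathcal A(\Omega)$.

**Definition 2.1.** The *contact set* is $\Gamma=\{z\in\Omega:|f(z)|=1\}\subseteq\partial\Omega$. For real $p\ge1$, the contact has *order at most $p$* if $\Gamma$ is finite and
$$1-|f(z)|\ge c\operatorname{dist}(z,\Gamma)^p\qquad(z\in\Omega).$$
It has *order exactly $p$* if, in addition, $1-|f(z)|\le C\operatorname{dist}(z,\Gamma)^p$ on $\partial\Omega$.

At a point $z_0\in\Gamma$ we use the affine coordinate
$$\ell=\xi+i\eta=-\frac{f'(z_0)}{f(z_0)}(z-z_0).$$
Since $\Omega$ is convex and $|f|$ is maximal at $z_0$, we have $\xi\ge0$ on $\Omega$. Taylor's formula gives
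$$\frac{f}{f(z_0)}=1-\ell+a_0\ell^2+O(|\ell|^3),\qquad |f|^2=1-2\xi+\kappa\eta^2+O(|\xi||\ell|+|\ell|^3), \tag{2.3}$$
where $\kappa=\kappa(z_0)=1-2\operatorname{Re}a_0=\operatorname{Re}(f/f')'(z_0)$. Thus $\kappa$ is the signed curvature of the level curve $|f|=1$ in this coordinate. If $\kappa<0$, then
$$1-|f(z)|\ge c|z-z_0|^2\qquad\text{for }z\in\Omega\text{ near }z_0. \tag{2.4}$$

The function $\varphi$ is injective on the slit plane, and $\varphi/\varphi'=(z^{1+\nu}-z^{1-\nu})/(2\nu)$. For a constant multiple of $\varphi$ we therefore have
$$\kappa(z)=\frac{\cos(\nu\arg z)}{2\nu}\Big((1+\nu)|z|^\nu-(1-\nu)|z|^{-\nu}\Big). \tag{2.5}$$
This has the sign of $|z|-\theta_s$.

## 3. Upper estimates for the powers of a univalent function

In this section $A\in\mathcal A(\Omega)$, $T=f(A)$ and $x_\tau=T^\tau x$. By (2.2), $\|T^\tau\|\le C$ for all $\tau\ge0$.

### 3.1. Expansion at the Rayleigh quotient

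Let $v$ be a unit vector and put
$$z=\langle Av,v\rangle\in\Omega,\qquad e=\|(A-zI)v\|=\min_{\sigma\in\mathbb C}\|(A-\sigma I)v\|.$$
Write $f(w)=f(z)+f'(z)(w-z)+(w-z)^2h(w)$, where $\|h\|_\Omega\le C$ uniformly in $z$. Since $\langle(A-zI)v,v\rangle=0$, we get
$$\|Tv\|^2\le|f(z)|^2+Ce\|(A-zI)^*v\|+Ce^2.$$

Let $t=\operatorname{dist}(z,\partial\Omega)$. Some support line of $\Omega$ is at distance $t$ from $z$. Hence $D=tI+\operatorname{Re}(\epsilon(A-zI))$ is positive semidefinite for some $|\epsilon|=1$. From $\langle Dv,v\rangle=t$ we get $\|Dv\|^2\le Ct$, and so $\|(A-zI)^*v\|\le e+C\sqrt t$.

The Schwarz–Pick lemma on the disc of radius $t$ about $z$ gives $t|f'(z)|\le1-|f(z)|^2$, and $|f'|\ge c$ on $\Omega$. The arithmetic–geometric mean inequality now yields
$$\|Tv\|^2+\tfrac12(1-|f(z)|^2)\le1+Ce^2. \tag{3.1}$$

We also have
$$e\le C\|(T-\zeta I)v\|\qquad\text{for all }|\zeta|=1. \tag{3.2}$$
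To see this, fix a small compact neighbourhood $\Omega'$ of $\Omega$. If $\zeta=f(\sigma)$ with $\sigma\in\Omega'$, then $(w-\sigma)/(f(w)-\zeta)$ is holomorphic in $w$ and bounded on $\Omega$ uniformly in $\sigma$. Hence $e\le\|(A-\sigma I)v\|\le C\|(T-\zeta I)v\|$. Otherwise $\operatorname{dist}(\zeta,f(\Omega))\ge c$, so that $\|(T-\zeta I)v\|\ge c$, while $e\le C$.

Inequalities that hold for every $\zeta$ can be averaged along an orbit.

**Proposition 3.1.** *Let $H$ be Hermitian, with $\langle Hv,v\rangle\le C_0\|(T-\zeta I)v\|^2$ for all $v$ and all $|\zeta|=1$. If $(\chi_\tau)$ is real and finitely supported, with $\chi_{-1}=0$, then*
$$\sum_{\tau\ge0}\chi_\tau^2\langle Hx_\tau,x_\tau\rangle\le C_0\sum_{\tau\ge0}(\chi_\tau-\chi_{\tau-1})^2\|x_\tau\|^2.$$

*Proof.* For $v=\sum\chi_\tau\zeta^{-\tau}x_\tau$ we have $(\zeta I-T)v=\sum(\chi_\tau-\chi_{\tau-1})\zeta^{1-\tau}x_\tau$. Integrate the hypothesis over the unit circle. ∎

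**Remark 1.** By (3.1) and (3.2), $H=T^*T-I$ is admissible. Equivalently, $T$ lies in a class $C_\varrho$ of Sz.-Nagy and Foiaş [15], with $\varrho$ independent of $A$. Averaging over the circle is classical for operators of numerical radius one, cf. [4]. The use of a peak function below is familiar from theorems of Katznelson–Tzafriri type.

### 3.2. Contact sets of zero length

Put $\Delta=I-T^*T$. The matrix $P=\Delta+C_0(T-\zeta I)^*(T-\zeta I)$ is positive semidefinite with $\|P\|\le C$, so $\|Pv\|^2\le C\langle Pv,v\rangle$. It follows that
$$\|\Delta v\|^2\le C_1\langle\Delta v,v\rangle+C\|(T-\zeta I)v\|^2.$$
Apply Proposition 3.1 to $H=\Delta^2-C_1\Delta$, with $\chi$ the indicator of an initial segment. The sum of the terms $\langle\Delta x_\tau,x_\tau\rangle$ telescopes, and we get $\sum_\tau\|\Delta x_\tau\|^2\le C\|x\|^2$. Hence
$$\|\Delta q(T)\|\le C\|q\|_2$$
for every polynomial $q$, where $\|q\|_2$ is the Euclidean norm of its coefficients.

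Suppose that $\Gamma$ has zero length. Then $f(\Gamma)$ is a closed null subset of the unit circle. By Fatou's theorem [9, Ch. 6], some function in the disc algebra equals 1 on $f(\Gamma)$ and has modulus less than 1 elsewhere. Given $\varepsilon>0$, we approximate a high power of it to find a polynomial $q$ with $\|q\|_2<\varepsilon$ and $|1-q|<\varepsilon$ on $f(\Gamma)$. For large $n$ we have $\|(1-q\circ f)f^n\|_\Omega<\varepsilon$, and so $\|\Delta T^n\|\le C\varepsilon$. The same argument applies to $A^*$ and $\overline{f(\bar z)}$. Thus
$$\|(I-T^*T)T^n\|=o(1),\qquad\|(I-TT^*)T^{*n}\|=o(1). \tag{3.3}$$

Fix an integer $L$ and suppose that $\sigma=\|T^n\|\ge1$. Choose unit vectors with $T^nx=\sigma y$ and $T^{*n}y=\sigma x$. The vectors $y_\tau=\sigma^{-1}T^{*(n-\tau)}y$ satisfy $y_0=x$ and $y_\tau=T^*y_{\tau+1}$. For $\tau<L$, (3.3) gives
$$Ty_\tau=y_{\tau+1}+o(1),\qquad\|y_\tau\|^2=\|y_{\tau+1}\|^2+o(1).$$
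Hence $x_\tau=y_\tau+o(1)$ for $\tau\le L$, and $\langle\Delta x_\tau,x_\tau\rangle=o(1)$ for $\tau<L$. By (3.3), the last relation also holds for $n-L\le\tau<n$.

Now take $H=-\Delta$, and let $\chi_\tau=\min\{1,\tau/L,(n-\tau)/L\}$ on $[0,n]$ and $\chi_\tau=0$ elsewhere. Proposition 3.1 gives
$$\sigma^2-1=-\sum_{\tau<n}\chi_\tau^2\langle\Delta x_\tau,x_\tau\rangle+o(1)\le C/L+o(1).$$
Since $L$ is arbitrary, we have proved the following.

**Proposition 3.2.** *If $\Gamma$ has zero length, then $[f^n]_\Omega\to1$.*

### 3.3. Contact of finite order

Assume that $\Gamma=\{z_1,\dots,z_m\}$ and that the contact has order at most $p$, where $p\ge2$. Let $\ell_j$ be the coordinate at $z_j$, put $\zeta_j=f(z_j)$, and define
$$b_j=\frac{\ell_j}{1+\ell_j},\qquad b=\Big(\sum_j\frac1{b_j}\Big)^{-1},\qquad\psi_j=\frac b{b_j}.$$
We have $\operatorname{Re}(1/b_j)\ge1$ on $\Omega\setminus\{z_j\}$, so these functions are holomorphic near $\Omega$. The only zero of $b_j$ in $\Omega$ is $z_j$, the zeros of $b$ in $\Omega$ are the points of $\Gamma$, and all these zeros are simple. Moreover, $\sum\psi_j=1$, and $\psi_j(z_i)=0$ for $i\ne j$.

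Write $B_j,B,\Psi_j$ for the values of these functions at $A$, and put $d_j(u)=\operatorname{Re}\langle B_ju,u\rangle$. The matrix $I-2B_j$ is the Cayley transform of $\ell_j(A)$, hence a contraction. Therefore
$$\max\{\|B_ju\|^2,\|B_j^*u\|^2\}\le d_j(u)\le\|u\|^2. \tag{3.4}$$
In particular, $d_j^{1/2}$ is a seminorm. We work with the two quadratic forms
$$N(x)=\sum_j\|\Psi_jx\|^2,\qquad M(x)=\operatorname{Re}\langle Bx,x\rangle=\sum_jd_j(\Psi_jx)\ge\|Bx\|^2.$$
The relations for $M$ follow from $B_j\Psi_j=B$ and (3.4).

The function $f/\zeta_j-1+b_j$ is divisible by $b_j^2$. Hence
$$\|Tu\|^2\le\|u\|^2-2d_j(u)+C\|B_ju\|\|B_j^*u\|+C\|B_ju\|^2\le\|u\|^2-d_j(u)+C\|B_ju\|^2.$$
Taking $u=\Psi_jx$ and summing over $j$, we obtain
$$N(Tx)\le N(x)-M(x)+C\|Bx\|^2. \tag{3.5}$$
The contact assumption gives $|b|^p\le C(1-|f|^2)$ on $\Omega$. By (2.2),
$$\|BT^\tau\|\le C(\tau+1)^{-1/p},\qquad\|Bx_{\tau'}\|\le C\|Bx_\tau\|\quad(\tau'\ge\tau). \tag{3.6}$$

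Let $\delta=n^{-1/(p-1)}$ and $n'=\lfloor n/2\rfloor$. Let $L$ be an integer with $1\le L\le1/(10\delta)$, so that $L\le n/10$. Put
$$S=\sum_{0\le\tau<L}M(x_\tau)+\sum_{n-L\le\tau<n}M(x_\tau),\qquad R=\frac{\|x\|^2}L+L\|Bx\|^2.$$
The constants in the next four steps do not depend on $L$.

*Step 1: the change of $N$ along the orbit.* In the notation of Section 3.1, $\|Bv\|\le|b(z)|+Ce$. Also $\delta^{p-2}|b(z)|^2\le|b(z)|^p+\delta^p$. By (3.1) and (3.2), Proposition 3.1 therefore applies to
$$H=T^*T-I+c\,\delta^{p-2}B^*B-\delta^pI$$
if $c$ is small enough.

Let $\chi$ vanish outside $[L,n-L]$, equal 1 on $[2L,n-2L]$, and be linear in between. Apply the proposition to each vector $\Psi_jx$ and sum over $j$. Using $n\delta^p=\delta\le1/L$ and $\sum\Psi_j=I$, we get
$$\sum_\tau\chi_\tau^2\big(N(x_{\tau+1})-N(x_\tau)\big)+c\,\delta^{p-2}\sum_{2L\le\tau\le n'}\|Bx_\tau\|^2\le\frac CL\|x\|^2.$$
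Since $n\delta^{p-2}=1/\delta$, the second term is at least $c\,\delta^{-1}\|Bx_{n'}\|^2$ by (3.6). For the remaining weights, (3.5) and (3.6) give
$$\sum_{\tau<n}(1-\chi_\tau^2)\big(N(x_{\tau+1})-N(x_\tau)\big)\le-S+CL\|Bx\|^2.$$
Adding the two inequalities yields
$$N(x_n)+S+c\,\delta^{-1}\|Bx_{n'}\|^2\le N(x)+CR. \tag{3.7}$$

*Step 2: from $N$ to the Euclidean norm.* Put $w_\tau^j=\zeta_j^{-\tau}\Psi_j^2x_\tau$ and $h_j=(f/\zeta_j-1)/b_j$. The function $\psi_j^2-\psi_j$ is divisible by $b$, so
$$\|w_\tau^j-\zeta_j^{-\tau}\Psi_jx_\tau\|\le C\|Bx_\tau\|,\qquad d_j(w_\tau^j)\le CM(x_\tau). \tag{3.8}$$
Direct computation gives
$$w_{\tau+1}^j-w_\tau^j=\zeta_j^{-\tau}\Psi_jh_j(A)Bx_\tau. \tag{3.9}$$

For $i\ne j$ the function $\psi_i$ is divisible by $b_j$. By (3.4) and (3.8), $|\langle\Psi_iy,w_\tau^j\rangle|\le C\|y\|M(x_\tau)^{1/2}$ for every $y$. Consequently $X_\tau=\langle w_\tau^i,w_\tau^j\rangle$ satisfies
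$$|X_\tau|\le C\|x\|M(x_\tau)^{1/2},\qquad|X_{\tau+1}-X_\tau|\le C\|Bx\|M(x_\tau)^{1/2}.$$
Compare $X_0$ with the mean of $X_\tau$ over $0\le\tau<L$, and $X_n$ with the mean over $n-L\le\tau<n$. The Cauchy–Schwarz inequality gives $|X_0|+|X_n|\le C\sqrt{SR}$.

By (3.8), $|X_\tau|$ differs from $|\langle\Psi_ix_\tau,\Psi_jx_\tau\rangle|$ by at most $C\|x\|\|Bx\|\le CR$. Hence
$$\big|\|x\|^2-N(x)\big|+\big|\|x_n\|^2-N(x_n)\big|\le\tfrac12S+CR.$$
Together with (3.7) this gives, for some $C_2\ge1$,
$$\|x_n\|^2+\tfrac12S+c\,\delta^{-1}\|Bx_{n'}\|^2\le\|x\|^2+C_2R. \tag{3.10}$$

*Step 3: the value of $M$ at the end of the orbit.* Let $J$ be an integer with $1\le J\le1/(10\delta)$, and put $y_\tau=h_j(A)Bx_\tau$. These vectors form an orbit of $T$. By (3.9), (3.5) and (3.6),
$$\sum_{\tau=n-J}^{n-1}d_j(w_{\tau+1}^j-w_\tau^j)\le\sum_{\tau=n-J}^{n-1}M(y_\tau)\le N(y_{n-J})+C\sum_{\tau=n-J}^{n-1}\|By_\tau\|^2\le C(1+Jn^{-2/p})\|Bx_{n'}\|^2.$$
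Since $p\ge2$, we have $J\le n^{1/(p-1)}\le n^{2/p}$. The triangle and Cauchy–Schwarz inequalities give
$$d_j(w_n^j)\le\frac2J\sum_{\tau=n-J}^{n-1}d_j(w_\tau^j)+2J\sum_{\tau=n-J}^{n-1}d_j(w_{\tau+1}^j-w_\tau^j).$$
Summing over $j$ and using (3.8), we obtain, for some $C_3\ge1$,
$$M(x_n)\le\frac{C_3}J\sum_{\tau=n-J}^{n-1}M(x_\tau)+C_3J\|Bx_{n'}\|^2. \tag{3.11}$$

*Step 4: a change of vector.* For $\lambda>0$ we have the identity
$$\|(I+\lambda B)x\|^2=\|x\|^2+2\lambda M(x)+\lambda^2\|Bx\|^2. \tag{3.12}$$
Choose $L=\lfloor\varepsilon/\delta\rfloor$ with $0<\varepsilon\le1/10$, and put $\lambda^2=C_2L$ and $J=\lceil4C_3\lambda\rceil$. For large $n$ we have $J\le L$. Then (3.11) and (3.6) give
$$2\lambda M(x_n)+\lambda^2\|Bx_n\|^2\le\tfrac12S+C\varepsilon\delta^{-1}\|Bx_{n'}\|^2.$$
Fix $\varepsilon$ so small that $C\varepsilon$ is less than the constant $c$ in (3.10). Then (3.10) and (3.12) imply
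$$\|T^n(I+\lambda B)x\|^2\le(1+C_2/L)\,\|(I+\lambda B)x\|^2.$$
The matrix $I+\lambda B$ is invertible by (3.12), so we have the following estimate.

**Proposition 3.3.** *If the contact has order at most $p$, where $p\ge2$, then $[f^n]_\Omega\le1+Cn^{-1/(p-1)}$.*

### 3.4. No factor at all

Suppose that $\Gamma=\{z_0\}$, and that either $\kappa(z_0)<0$ or the contact has order at most 1. In both cases the order is at most 2, by (2.4) in the first case. We use Section 3.3 with $m=1$ and $p=2$, so that $B=B_1$ and $N(x)=\|x\|^2$.

By (2.3), the function $f/f(z_0)-1+b-(a_0-1)b^2$ is divisible by $b^3$. Also
$$\langle B^2u,u\rangle=\langle Bu,(B+B^*)u\rangle-\|Bu\|^2.$$
By the Cauchy–Schwarz inequality for $M$, the first term on the right has modulus at most $2\sqrt{M(u)M(Bu)}$. By (3.4), the same bound holds for $\|B^2u\|(\|Bu\|+\|B^*u\|)$. Expanding $\|Tu\|^2$ therefore gives
$$\|Tu\|^2=\|u\|^2-2M(u)+(2+\kappa)\|Bu\|^2+O\big(\sqrt{M(u)M(Bu)}\big). \tag{3.13}$$

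If $\kappa<0$, the two middle terms add up to at most $-\min\{2,|\kappa|\}M(u)$.

If the order is at most 1, differentiating along segments issuing from $z_0$ gives $|\ell|\le C\operatorname{Re}\ell$ on $\Omega$. For $G=\ell(A)$ and $u=(I+G)y$ we have $\langle Bu,u\rangle=\langle Gy,y\rangle+\|Gy\|^2$, so $|\langle Bu,u\rangle|\le CM(u)$. Polarization yields $|\langle Bu,v\rangle|\le C\sqrt{M(u)M(v)}$. With $v=Bu$, this shows that $\|Bu\|^2$ can be absorbed in the remainder of (3.13).

In both cases,
$$\|Tu\|^2\le\|u\|^2-cM(u)+CM(Bu).$$
Sum this along the orbit and put $S'=\sum_{\tau<n}M(x_\tau)$. By (3.5) and (3.6), $\sum_{\tau<n}M(Bx_\tau)\le C\log n\,\|Bx\|^2$ for $n\ge2$. Hence
$$\|x_n\|^2+cS'\le\|x\|^2+\lambda^2\|Bx\|^2,\qquad\lambda^2=C\log n.$$
By (3.6), $\|Bx_{n'}\|^2\le CS'/n$. So (3.11) with $J=\lfloor\sqrt n\rfloor$ gives $M(x_n)\le CS'/\sqrt n$. For large $n$ it follows that $2\lambda M(x_n)+\lambda^2\|Bx_n\|^2\le cS'$. By (3.12), $\|T^n\|\le1$.

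We also need this conclusion for holomorphic functions $f_n$ that converge to $f$ uniformly near $\Omega$. Let $z_n$ maximize $|f_n|$ on $\Omega$. Then $z_n\to z_0$, and (2.3) holds at $z_n$ for $f_n/\|f_n\|_\Omega$ with uniform remainders.

- If $\kappa(z_0)<0$, the curvatures at $z_n$ are eventually at most $\kappa(z_0)/2$.
- If the order is at most 1, the coordinate of $f_n$ at $z_0$ eventually satisfies $|\ell|\le C\operatorname{Re}\ell$ on $\Omega$, with a uniform constant. This forces $z_n=z_0$.

In either case $1-|f_n(z)/f_n(z_n)|\ge c|z-z_n|^2$ on $\Omega$ for large $n$. This follows from (2.3) near $z_0$ and from uniform convergence elsewhere. The quotients by powers of $b$ used above are uniformly bounded on $\Omega$, by Cauchy's estimates. Thus all constants in (3.5), (3.6), (3.11) and (3.13) can be taken independent of $n$, and we obtain the following.

**Proposition 3.4.** *Let $\Gamma=\{z_0\}$, and suppose that $\kappa(z_0)<0$ or that the contact has order at most 1. If $f_n$ are holomorphic and converge to $f$ uniformly near $\Omega$, then $[f_n^n]_\Omega=\|f_n^n\|_\Omega$ for all large $n$.*

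## 4. Lower estimates

### 4.1. A family of test matrices

Let $K\subseteq\Omega$ be compact and convex, and let $\Omega_0\subseteq K$ be the closure of a Jordan domain. Let $\mu$ be the harmonic measure of this domain at an interior point $a$. Suppose that $0<\gamma<1$ and that
$$\gamma h(a)\le\exp\int\log h\,d\mu \tag{4.1}$$
whenever $h$ is the distance to a support line of $K$.

Equip the polynomials up to some degree with the inner product $\int u\bar v\,d\mu-\gamma u(a)\overline{v(a)}$. Let $A$ be the compression of multiplication by $z$ to this space. Jensen's inequality and the subharmonicity of $\log|u|$ give
$$\int h|u|^2d\mu\ge\gamma h(a)|u(a)|^2.$$
Since each $h$ is affine on $K$, this says that $\mathcal W(A)\subseteq K$.

For polynomials $g,u$ we have $g(A)u=gu$ once the degree is large enough. Hence, with $\Lambda=[g]_\Omega$,
$$\int(\Lambda^2-|g|^2)|u|^2d\mu\ge\gamma\big(\Lambda^2-|g(a)|^2\big)|u(a)|^2. \tag{4.2}$$
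By Runge's theorem and (2.2), this extends to all $g,u$ holomorphic near $\Omega$. We use it with $g=f^n$.

**Remark 2.** For the unit disc, $a=0$ and $\gamma=1/2$, this construction gives sections of the classical shift with weights $\sqrt2,1,1,\dots$, cf. [4].

### 4.2. Contact sets of positive length

Suppose that $\{z\in\Gamma:\kappa(z)>0\}$ has positive length. Choose a short compact arc of the level curve on which $\kappa>0$ and which meets $\Gamma$ in a set $\Gamma_0$ of positive length. The interior of $\Omega$ is then nonempty, and so contains a closed disc $D$ with centre $a$.

Take $K=\Omega$, and let $\Omega_0$ be the union of the convex hulls of $D\cup\{\sigma\}$ for $\sigma\in\Gamma_0$. This compact set is star-shaped with respect to every point of $D$. Its boundary is therefore a rectifiable Jordan curve, and it contains $\Gamma_0$. We use two facts from [8]. Harmonic measure on such a curve has the same null sets as length (F. and M. Riesz), so $\mu(\Gamma_0)>0$. Any disc of radius $t$ has $\mu$-measure at most $C\sqrt t$ (Beurling).

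Let $h$ be as in (4.1). Since $h\ge c$ on $D$, each point of $\Omega_0$ with $h\le\varepsilon$ lies, for small $\varepsilon$, within $C\varepsilon$ of a point of $\Gamma_0$ with $h\le2\varepsilon$. The arc has nonvanishing curvature, so the latter points lie in at most two subarcs of length $C\sqrt\varepsilon$. Thus $\mu\{h\le\varepsilon\}\le C\varepsilon^{1/4}$, uniformly in $h$. Hence (4.1) holds for some fixed $\gamma>0$.

For a bounded weight $w\ge0$, Szegő's theorem [9, Ch. 4] says that the infimum of $\int w|u|^2d\mu$ over polynomials with $u(a)=1$ is $\exp\int\log w\,d\mu$. It transfers from the disc to $\Omega_0$ by a conformal map and Mergelyan's theorem. Since $|f(a)|<1$ and $1\le\Lambda^2\le6$, (4.2) gives, for large $n$,
$$6(\Lambda^2-1)^{\mu(\Gamma_0)}\ge\exp\int\log(\Lambda^2-|f|^{2n})\,d\mu\ge\gamma/2.$$

**Proposition 4.1.** *If $\{z\in\Gamma:\kappa(z)>0\}$ has positive length, then $\liminf_n[f^n]_\Omega>1$.*

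### 4.3. Sharpness of the rate

Suppose that the contact has order exactly $p\ge2$, and that $\kappa(z_0)>0$ at some $z_0\in\Gamma$. By (2.3), the Hessian of $|f|^{2q}$ at $z_0$ is positive definite for a large integer $q$. For small $\varrho>0$ and any $C'>0$, the function
$$F=\max\{|f|^{2q}-1+C'|\ell|^p,\ |\ell|^2-\varrho^2\}$$
is therefore strongly convex and Lipschitz on the disc $|\ell|\le2\varrho$. Let $K=\Omega_0$ be the subset of this disc where $F\le0$. By (2.3), it contains the cap
$$\{Y\eta^2\le\xi\le1/Y\} \tag{4.3}$$
for a large constant $Y$.

We choose $C'$ so large that $\Omega_0\setminus\{z_0\}$ misses $\partial\Omega$, which is possible by Definition 2.1. The set $\Omega$ contains a point with $\xi>0$, because $|f|>1$ on the line $\xi=0$ in a punctured neighbourhood of $z_0$. The segment from $z_0$ to that point starts in (4.3). So the connected set $\Omega_0\setminus\{z_0\}$ meets $\Omega$, and hence $\Omega_0\subseteq\Omega$.

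*The case $p>2$.* Let a support line touch $\Omega_0$ at $\sigma$, and let $h$ be the distance to it. By strong convexity, for $z\in\Omega_0$ the disc of radius $c|z-\sigma|^2$ about $(z+\sigma)/2$ lies in $\Omega_0$. Thus $h(z)\ge c|z-\sigma|^2$, and
$$\exp\int\log h\,d\mu\ge c|a-\sigma|^2\ge c\operatorname{dist}(a,\partial\Omega_0)\,h(a).$$
Choose $a$ with $\ell(a)=t:=\varepsilon n^{-1/(p-1)}$. By (4.3), condition (4.1) holds with $\gamma=ct$. Also $|f(a)|^n\to0$, because $nt\to\infty$.

Take any $\alpha>\Lambda^2-1$. On $\partial\Omega_0$ we have $1-|f|^{2n}\le Cn|\ell|^p$ and $\operatorname{Re}\ell\ge0$. Hence
$$\Lambda^2-|f|^{2n}\le C|\alpha^{1/p}+n^{1/p}\ell|^p\qquad\text{on }\partial\Omega_0.$$
With $u=(\alpha^{1/p}+n^{1/p}\ell)^{-p/2}$, inequality (4.2) gives, for large $n$,
$$t\le C(\alpha+nt^p)=C(\alpha+\varepsilon^{p-1}t).$$
For a small fixed $\varepsilon$ it follows that $\Lambda^2-1\ge ct$.

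*The case $p=2$.* Define $A$ by
$$\ell(A)=G=\begin{bmatrix}0&t\\-t&4Yt^2\end{bmatrix},\qquad t=\frac\varepsilon n.$$
For a unit vector $v$, the number $\langle Gv,v\rangle$ has real part $4Yt^2|v_2|^2$ and imaginary part of modulus at most $2t|v_2|$. So $\mathcal W(A)$ lies in (4.3) for large $n$.

Since $G^2=-t^2I+O(t^3)$ and $G^*G=t^2I+O(t^3)$, expansion (2.3) gives
$$\|f(A)v\|^2=\big(1+\kappa t^2+O(t^3)\big)\|v\|^2-8Yt^2|v_2|^2.$$
For $\tau\le n$, the vector $(f(A)/f(z_0))^\tau e_1$ is within $C\varepsilon$ of the first coordinate vector $e_1$. For small $\varepsilon$, its squared norm therefore increases by at least $\kappa t^2/2$ at each step. Hence $\|f(A)^n\|^2\ge1+\kappa\varepsilon^2/(2n)$.

**Proposition 4.2.** *If the contact has order exactly $p\ge2$ and $\kappa(z_0)>0$ at some $z_0\in\Gamma$, then $[f^n]_\Omega\ge1+cn^{-1/(p-1)}$ for large $n$. For $p=2$, this lower bound is achieved by $2\times2$ matrices with $\|A-z_0I\|=O(1/n)$.*

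## 5. Consequences for the matrix logarithm

Fix an integer $s\ge0$, and let $\Omega$ avoid $(-\infty,0]$. Put $\rho=\|\varphi\|_\Omega\in(0,1)$ and $f=\varphi/\rho$. The contact set and its order now refer to this $f$. The factor that we are looking for is
$$\mathcal C_k=\frac{\sup\{\|E_{s,k}(A)\|:\mathcal W(A)\subseteq\Omega\}}{\max_{z\in\Omega}|E_{s,k}(z)|}.$$
The general theory [10, 12] gives $1\le\mathcal C_k\le2$.

**Theorem 5.1.** *Let $s$ be fixed, and let $\Omega\subset\mathbb C\setminus(-\infty,0]$ be compact and convex, with more than one point.*

*(a) If $\Gamma$ has zero length, then $\mathcal C_k\to1$. Otherwise $\liminf_k\mathcal C_k>1$.*

*(b) If the contact has order at most $p$, where $p\ge2$, then $\mathcal C_k\le1+Ck^{-1/(p-1)}$. If the order is exactly $p$ and $|z|>\theta_s$ for all $z\in\Gamma$, then also $\mathcal C_k\ge1+ck^{-1/(p-1)}$ for large $k$.*

*(c) If $\Gamma=\{z_0\}$, and either $|z_0|<\theta_s$ or the contact has order at most 1, then $\mathcal C_k=1$ for all large $k$.*

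*Proof.* Put $n=2k+1$. By (2.1) and (2.2), $g_k(A)=I+O(1/k)$. Hence
$$\|E_{s,k}\|_\Omega=2^{s+1}\pi\rho^n(1+O(1/k)),\qquad\mathcal C_k=[f^n]_\Omega(1+O(1/k)). \tag{5.1}$$

(a) By (2.4), the points of $\Gamma$ with $\kappa<0$ are isolated in $\Gamma$. By (2.5), those with $\kappa=0$ satisfy $|z|=\theta_s$ and $|\varphi(z)|=\rho$. There are at most two of these, because the two conditions describe distinct circles in the variable $z^\nu$. So $\kappa>0$ on $\Gamma$ outside a countable set, and Propositions 3.2 and 4.1 apply.

(b) The upper bound, and the lower bound for $p>2$, follow from (5.1) and Propositions 3.3 and 4.2.

For $p=2$, choose $z_0\in\Gamma$ at which $|g_k|$ is largest. By Cauchy's estimate, $g_k'=O(1/k)$ on $\Omega$. For $z\in\Omega$ and $t=\operatorname{dist}(z,\Gamma)$ we thus have
$$|E_{s,k}(z)|\le|E_{s,k}(z_0)|(1+Ct/k)e^{-cnt^2}\le|E_{s,k}(z_0)|(1+O(k^{-3})).$$
The $2\times2$ matrix of Proposition 4.2 at $z_0$ satisfies $g_k(A)=g_k(z_0)I+O(k^{-2})$. Hence $\mathcal C_k\ge(1+c/k)(1-O(k^{-2}))$.

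(c) For large $k$, $E_{s,k}$ is a constant multiple of $f_n^n$, where $f_n=fg_k^{1/n}$ converges to $f$ uniformly near $\Omega$. Apply (2.5) and Proposition 3.4. ∎

### 5.1. Sets that are fields of values

The second alternative in (a) never occurs for the sets used in [1]. Let $\Omega=\mathcal W(A_0)$ for a matrix $A_0$, and put $q=2^{s+1}$. Every point of $\Gamma$ has the form
$$z(w)=(\alpha+\beta w)^q,\quad|w|=1,\qquad\text{where }\ \alpha=\frac{1+\rho^2}{1-\rho^2}>\beta=\frac{2\rho}{1-\rho^2}.$$
At such a point, the line with normal $wz'(w)$ supports $\mathcal W(A_0)$. The corresponding rotated Hermitian part of $A_0-z(w)I$ is therefore singular, that is,
$$\det\Big(A_0-z(w)I+\Theta(w)\big(A_0^*-z(1/w)I\big)\Big)=0,\qquad\Theta(w)=w^2\left(\frac{\alpha+\beta w}{\alpha+\beta/w}\right)^{q-1}.$$

If $\Gamma$ were infinite, this rational identity would hold for all $w$. On the interval $(-\beta/\alpha,0)$ the function $\Theta$ runs from $-\infty$ to 0, so $\Theta(w)=-1$ at some point of it. There the real number $z(w)-z(1/w)$ is an eigenvalue of the skew-Hermitian matrix $A_0-A_0^*$, and so it is zero. This gives $|\alpha+\beta w|=|\alpha+\beta/w|$, whence $|\Theta(w)|=w^2<1$, a contradiction.

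Thus $\Gamma$ is finite. The functions $1-|f|$ and $\operatorname{dist}(\cdot,\Gamma)$ are continuous and semialgebraic, and they have the same zeros on the compact semialgebraic set $\mathcal W(A_0)$. By Łojasiewicz's inequality [3, Cor. 2.6.7], the contact has order at most $p$ for some $p\ge2$.

Finally, replacing $A\in\mathcal A(\Omega)$ by $A\oplus A_0$ makes its field of values equal to $\Omega$ and does not decrease the error. Theorem 5.1(b) and (5.1) now give the following.

**Corollary 5.2.** *Let $s$ be fixed, and let $A_0$ be a nonscalar matrix whose field of values avoids $(-\infty,0]$. There is $p\ge2$ such that, as $k\to\infty$,*
$$\sup_{\mathcal W(A)=\mathcal W(A_0)}\big\|\log(A)-2^sr_k(A^{1/2^s})\big\|=2^{s+1}\pi\max_{z\in\mathcal W(A_0)}|\varphi(z)|^{2k+1}\,\Big(1+O(k^{-1/(p-1)})\Big).$$

### 5.2. Examples

**Example 5.3.** Let $s=0$ and $0<\rho<2-\sqrt3$. On the closed curve $|\varphi|=\rho$ we have $|z|>1/3$, so by (2.5) it bounds a convex set $\Omega$. Here $\Gamma=\partial\Omega$, and $\liminf\mathcal C_k>1$.

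Next, construct the set $\Omega_0$ of Section 4.3 at any point of this curve, for any $p\ge2$. It has a single contact point, of order exactly $p$. Hence every rate in Theorem 5.1(b) occurs.

**Example 5.4.** Let $s=0$ and $\Omega=\{|z-1|\le r\}$ with $0<r<1$. Then $\mathcal W(I+B)\subseteq\Omega$ means that the numerical radius $w(B)=\max_{z\in\mathcal W(B)}|z|$ is at most $r$. We have
$$-\varphi(1-y)=\sum_{j\ge1}\frac1{j+1}\binom{2j}j\Big(\frac y4\Big)^j.$$
All coefficients are positive, and the first two terms give $\rho-|\varphi(1-y)|\ge c|y-r|^2$ for $|y|\le r$. The reverse inequality holds on the circle $|y|=r$, where $|\varphi|$ is smooth. So $\Gamma=\{1-r\}$, and the contact has order exactly 2.

The scalar case of (1.1) gives $\|E_{0,k}\|_\Omega=|E_{0,k}(1-r)|$. Comparing $1-r$ with $\theta_0=1/3$ in Theorem 5.1, we reach the following statement.

**Corollary 5.5.** *If $2/3<r<1$, there is $k_0(r)$ such that*
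$$\|E_{0,k}(I+B)\|\le|E_{0,k}(1-r)|$$
*for all $k\ge k_0(r)$ and all matrices $B$ with $w(B)\le r$. If $0<r<2/3$, then for every large $k$ this inequality fails for some $2\times2$ matrix with $w(B)\le r$. In that case, the smallest factor that restores it for all sizes lies between $1+c/k$ and $1+C/k$, with $c,C>0$ depending only on $r$.*

## 6. Conclusions

For a fixed number of square roots and a prescribed field of values avoiding $(-\infty,0]$, the worst-case error of the Gauss–Legendre approximation is asymptotic to the largest scalar error. The estimate of [1] therefore describes the worst case exactly, to leading order, once the Crouzeix factor is removed. For a single contact point of order exactly $p\ge2$, the circle $|z|=\theta_s$ separates two behaviours. Inside it no factor is needed for large $k$, while outside it the factor exceeds 1 by a quantity of order $k^{-1/(p-1)}$.

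The constants and thresholds are independent of the matrix and of its size, but they depend on $\Omega$ and $s$, and we have not computed them. A certified bound at a given $k$ should therefore still use the factor 2. Explicit thresholds remain open, as does the exact behaviour when the contact point lies on the circle $|z|=\theta_s$.

## References

1. L. Aceto, F. Durastante, Theoretical error estimates for computing the matrix logarithm by Padé-type approximants, arXiv:2211.06206 (2022).
2. A. H. Al-Mohy, N. J. Higham, Improved inverse scaling and squaring algorithms for the matrix logarithm, *SIAM J. Sci. Comput.* 34 (2012), C153–C169.
3. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
4. M. J. Crabb, The powers of an operator of numerical radius one, *Michigan Math. J.* 18 (1971), 253–256.
5. M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, *SIAM J. Matrix Anal. Appl.* 38 (2017), 649–655.
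6. L. Dieci, B. Morini, A. Papini, Computational techniques for real logarithms of matrices, *SIAM J. Matrix Anal. Appl.* 17 (1996), 570–593.
7. S. W. Drury, Symbolic calculus of operators with unit numerical radius, *Linear Algebra Appl.* 428 (2008), 2061–2069.
8. J. B. Garnett, D. E. Marshall, *Harmonic Measure*, Cambridge University Press, 2005.
9. K. Hoffman, *Banach Spaces of Analytic Functions*, Prentice-Hall, 1962.
10. S. Jin, The numerical range is a 2-spectral set, Preprints.org 202607.1919 (2026).
11. C. Kenney, A. J. Laub, Padé error estimates for the logarithm of a matrix, *Internat. J. Control* 50 (1989), 707–730.
12. E. Lorist, F. L. Schwenninger, A solution to Crouzeix's conjecture, arXiv:2608.03841 (2026).
13. M. Putinar, G. Tsikalas, A general framework for universal bounds on the analytic functional calculus, arXiv:2611.01503 (2026).
14. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
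15. B. Sz.-Nagy, C. Foiaş, *Harmonic Analysis of Operators on Hilbert Space*, North-Holland, 1970.
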